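# The Minimax Rate for Learning Monotone Exercise Policies for American Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Szepesvári and Schuurmans (2009) bounded the loss of an exercise policy learned from $N$ price trajectories with $T$ exercise dates. The estimation term of their bound is at least of order $(T/N)^{1/4}$. We determine how small the estimation error can be made for monotone policies, which exercise when the discounted payoff reaches a nonincreasing threshold. Let the payoff be any process with values in $[0,1]$, and let $\eta$ be the expectation of its largest one-step increase. We give a learner whose regret against the best monotone policy is at most $\eta+C(\log N)^{3/4}/\sqrt N$, for every $T$. For large $N$ and sufficiently many dates, we prove a matching lower bound for all learners that return a monotone policy, even for put options on Markov prices. The term $\eta$ is necessary for arbitrary learners as well. The result concerns sample size only: we do not give an efficient implementation.

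## 1 Introduction

The holder of an *American put* may sell a stock at the strike price on any date up to maturity, and has to decide when. If the price dynamics are unknown, this decision must be learned from sample trajectories. Li, Szepesvári and Schuurmans (2009) did so with least-squares policy iteration (LSPI) and proved a finite-sample bound for Markov prices. Their bound deteriorates as the exercise dates become dense, which is the limit that defines an American option.

Their paper contains two observations that its bound does not use. First, the optimal boundary of a put is monotone in time in the standard model. This guided their choice of features and their assessment of the learned boundaries. Second, any exercise policy can be replayed on a recorded trajectory. We ask how far these two facts can reduce the estimation error when no model is assumed for the price.

Our first contribution is an upper bound. For any bounded payoff process, a learner can compete with the best monotone policy at the rate $\eta+(\log N)^{3/4}/\sqrt N$. Here $\eta$ measures the upward steps of the payoff, and it vanishes in the American limit if prices are continuous. The bound has no other dependence on $T$. It holds although sample averages do not converge to policy values uniformly over policies and horizons.

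Our second contribution is a matching lower bound when there are many dates. No learner can remove the term $\eta$, and no learner that returns a monotone policy can remove the factor $(\log N)^{3/4}$.

There is a large literature on learning to stop. The regression methods of Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001) were analyzed by Egloff (2005), among others. Work on direct policy search is closer to ours. Belomestny (2011) obtains optimal rates for Markov chains with a fixed number of dates, under entropy and margin conditions. Goel, Dann and Brunskill (2017) give distribution-free bounds in terms of the VC dimension of the policy class, which is $T-1$ for monotone policies. Guan and Mišić (2022) give Rademacher bounds for randomized linear policies, and Soner and Tissot-Daguette (2023) study continuity of the value as a function of the boundary. We know of no earlier distribution-free rate for monotone policies that is uniform in $T$.

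The exponent $3/4$ is the one found in up-right matching of random points in a square (Shor 1986; Leighton and Shor 1989; see Talagrand 2014). Lemmas 1 and 6 below adapt the multiscale arguments of that theory. We also borrow the rounding of thresholds from auction learning (e.g., Devanur, Huang and Psomas 2016) and sample compression from Littlestone and Warmuth (1986). The main new step is Lemma 5. A trajectory is not a point of the plane, since it may revisit every level many times. The lemma shows that near-optimal policies can nevertheless be described by monotone planar curves.

Sections 2 and 3 define the problem, Section 4 gives the algorithm, and Section 5 states the results. Section 6 proves the lower bounds. The upper bound is proved in the Appendix.

## 2 Optimal stopping with monotone policies

The dates are $t=0,\dots,T-1$, with $T\ge2$. The discounted payoff $Y=(Y_0,\dots,Y_{T-1})$ has an arbitrary law $P$ on $[0,1]^T$. A *monotone policy* is a sequence $1\ge c_0\ge\dots\ge c_{T-1}=0$. It exercises at $\tau(c)=\min\{t:Y_t\ge c_t\}$. Define
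$$V(c)=\mathbb E\,Y_{\tau(c)},\qquad V^*=\sup_cV(c),\qquad \eta(P)=\mathbb E\max_{1\le t<T}(Y_t-Y_{t-1})_+ .$$
Throughout, $C$ and $\kappa$ are positive universal constants whose values may change from line to line.

## 3 Learning exercise policies for American puts

For a put with strike $K$, stock price $S_t\ge0$ and discount factor $\gamma\in(0,1]$, we take
$$Y_t=\gamma^t(K-S_t)_+/K .$$
Consider the rule that exercises before maturity when $S_t\le b_t$, for a nondecreasing boundary $b_t<K$. This is the monotone policy with $c_t=\gamma^t(1-b_t/K)$ for $t<T-1$. Our class therefore contains all such boundaries. In the Black–Scholes model it contains an optimal policy, so $KV^*$ is the option value.

We have $Y_t-Y_{t-1}\le(S_{t-1}-S_t)_+/K$. Hence $\eta(P)\to0$ when any continuous price process is sampled more and more finely up to a fixed maturity. For geometric Brownian motion, $\eta(P)=O(\sqrt{\log T/T})$.

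A *learner* receives $N$ independent trajectories, may randomize, and returns a stopping rule. Its *regret* is $V^*$ minus the expected payoff of that rule on a new trajectory. The learner is *proper* if it always returns a monotone policy.

## 4 Algorithm

### 4.1 Schedules

Let $L$ be the smallest positive integer with $2^L\ge\sqrt{N/\log N}$, and put $k=2^L$. A *schedule* $u$ is a list of dates
$$0=u_{k+1}\le u_k\le\dots\le u_1\le T-1 .$$
It offers to exercise at payoff level $j/k$ on the dates from $u_{j+1}$ to $u_j$. For $1\le i\le k$, let
$$A_i(u)=\{y\in[0,1]^T:\ y_t\ge j/k\text{ for some }j\in\{i,\dots,k\}\text{ and }u_{j+1}\le t\le u_j\}.$$
These sets decrease with $i$. The highest offer that a trajectory meets is
$$R_u=\frac1k\sum_{i=1}^k\mathbb I_{A_i(u)},$$
so that $A_i(u)=\{kR_u\ge i\}$. The schedule defines the monotone policy $c^u_t=\#\{i:u_i>t\}/k$.

### 4.2 The earliest empirical maximizer

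Among the schedules that maximize the sample average of $R_u$, choose one, $\hat u$, for which $\sum_iu_i$ is smallest. Return $\hat c=c^{\hat u}$.

## 5 Theoretical results

**Theorem 1 (Upper bound).** *For all $N,T\ge2$ and every law $P$ on $[0,1]^T$, with probability at least $1-1/N$,*
$$V^*-V(\hat c)\le\eta(P)+C\,\frac{(\log N)^{3/4}}{\sqrt N}.$$

The lower bounds concern puts on Markov prices, the setting of Li et al. (2009). They hold for every discount factor with $\gamma^T\ge3/4$.

**Theorem 2 (The logarithm is necessary for proper learners).** *There is a universal $N_0$ with the following property. Let $N\ge N_0$, $\eta\in(0,1]$ and $T\ge C\sqrt N/\eta$. For every proper learner there is a Markov price process, with $|Y_t-Y_{t-1}|\le\eta$ for all $t$, on which the expected regret is at least $\kappa(\log N)^{3/4}/\sqrt N$.*

**Theorem 3 (The step size is necessary for all learners).** *Let $N\ge1$, $\eta\in(0,1]$ and $T\ge CN/\eta$. For every learner there is a Markov price process, with $Y_t-Y_{t-1}\le\eta$ for all $t$, on which the expected regret is at least $\eta/16$.*

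Since regret is at most one, these theorems combine as follows.

**Corollary 4 (Minimax rate).** *For $N\ge N_0$, $\eta\in(0,1]$ and $T\ge CN/\eta$, up to universal constant factors,*
$$\inf_{\text{proper learners}}\ \sup_{P:\ \eta(P)\le\eta}\mathbb E[\text{regret}]\ \asymp\ \eta+\frac{(\log N)^{3/4}}{\sqrt N}.$$

Let us compare this with Theorem 1 of Li et al. (2009). Their estimation term is $C(\Lambda^2/(NT))^{1/4}$ with $\Lambda\ge T$. It is added to an inherent Bellman error and multiplied by $2\gamma/(1-\gamma)^2$, which grows like $T^2$ at a fixed maturity. Our bound involves no features, no discount factor and no Markov assumption. The two results do measure different things: theirs bounds an $L^2$ loss in action values against the optimal policy, while ours bounds the loss in expected payoff against the best monotone policy.

The distinction between an arbitrary empirical maximizer and the one in Section 4.2 matters. In Section 6.4 we exhibit a monotone policy that maximizes the average sample payoff and has constant regret, with $\eta$ arbitrarily small. Thus uniform convergence over all monotone policies cannot prove Theorem 1.

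Our proof instead describes a schedule by the curve $i\mapsto P(A_i(u))$. This curve is monotone and contains no reference to dates. From a lower approximation to it we build a new schedule, which lowers its offer as soon as the prescribed probability has been collected. If $u$ is nearly optimal, a small amount of additional information makes the new schedule close to $u$ in mean square. The horizon then drops out, and what remains is the complexity of monotone curves.

## 6 Hard instances

### 6.1 Price models

In both constructions the payoff is at most $3/4$. It is zero except for one excursion and, in the first construction, a possible climb at maturity.

When $Y_t>0$, set $S_t=K(1-\gamma^{-t}Y_t)\ge0$. When $Y_t=0$, any price of at least $K$ is allowed. We use up to three such prices to record whether the excursion is still to come and, if it is over, whether the final climb will occur. In each construction $(t,S_t)$ then determines either the whole past or the whole future. The price is therefore Markov.

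### 6.2 Gaussian staircases

Consider the $m^2$ *cells* $x=(s,\ell)$ with $1\le s\le m$ and $0\le\ell<m$. A *staircase* is a set $D=\{(s,\ell):\ell<\ell(s)\}$, where $\ell(\cdot)$ is nonincreasing with values in $\{0,\dots,m\}$. Let the $\xi_x$ be independent standard normal variables, and put
$$\xi(D)=\sum_{x\in D}\xi_x,\qquad\Psi_m=\mathbb E\max_D\xi(D).$$
The next lemma is a Gaussian form of the lower bound for up-right matching (Shor 1986). We include its proof.

**Lemma 1.** *For all sufficiently large $m$, $\Psi_m\ge\kappa\, m(\log m)^{3/4}$.*

*Proof.* Place cell $(s,\ell)$ at the point $((s-\frac12)/m,(\ell+\frac12)/m)$. Let $n=\lfloor\frac12\log_8m\rfloor$, $\alpha=1/(8\sqrt n)$ and $f_0(z)=3/4-z/2$.

For $j=0,\dots,n-1$, divide $[0,1]$ into intervals $I$ of length $8^{-j}$. By induction, $f_j$ is affine on each of them. Call $I$ *active* if $|f_j'+1/2|<1/4$ on $I$. For active $I$, let $U_I$ be the set of cells at points $(z,y)$ such that $z$ is in the middle half of $I$ and $|y-f_j(z)|\le\alpha|I|/8$. On $I$, set
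$$f_{j+1}(z)=f_j(z)+\alpha\,\operatorname{sign}(\xi(U_I))\operatorname{dist}(z,\partial I).$$
On inactive intervals set $f_{j+1}=f_j$. All slopes stay within $3/8$ of $-1/2$, so every $f_j$ decreases from $3/4$ to $1/4$. The cells below $f_n$ form a staircase $D$.

On the middle half of an active $I$, the curve moves by at least $\alpha|I|/4$ at step $j$. All later curves and all later sets $U_{I'}$ lie within vertical distance $\sum_{i>j}\alpha8^{-i}/2=\alpha|I|/14$ of $f_{j+1}$. Since $1/4-1/14>1/8$, the later sets are disjoint from $U_I$. For the same reason, $D$ contains $U_I$ if $\xi(U_I)>0$ and is disjoint from it if $\xi(U_I)<0$.

Each step thus reads fresh cells, and the cells that are never read have conditional mean zero. It follows that
$$\mathbb E\,\xi(D)=\sum_{j<n}\ \sum_{|I|=8^{-j}}\mathbb E\Big[\mathbb I_{\{I\text{ active}\}}\sqrt{|U_I|/(2\pi)}\Big].$$

For large $m$ we have $m\alpha|I|\ge8$, and hence
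$$|U_I|\ge(m|I|/2-1)(m\alpha|I|/4-1)\ge\alpha m^2|I|^2/32 .$$
The slope at a fixed generic point is a martingale with variance at most $n\alpha^2=1/64$. By Chebyshev's inequality, each interval is active with probability at least $3/4$. Therefore $\mathbb E\,\xi(D)\ge\kappa\,mn\sqrt\alpha$, which is of order $mn^{3/4}$. ∎

### 6.3 Proof of Theorem 2

**The instances.** Let $m=\lfloor N^{1/4}\rfloor$ and $\sigma^2=3N/m^2$. Let $H$ equal each of $0,\dots,m-1$ with probability $1/(2m)$, and equal $m$ with probability $1/2$. Define levels $\frac12=p_0<\dots<p_m=\frac34$ by
$$(p_\ell-\tfrac14)\,\mathbb P(H\ge\ell)=\tfrac14. \tag{1}$$

Fix a nondecreasing *template* that rises from zero in steps of at most $\eta$ and rests at each of $p_0,\dots,p_m$ for $\lceil1/\eta\rceil+1$ dates. It needs at most $Cm/\eta$ dates. Reserve $m$ consecutive *slots* of this length, and write $\bar y_t$ for the template value at date $t$ of a slot. The assumption on $T$ leaves room for the slots and for a final climb.

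Given a parameter $\xi\in\mathbb R^{m^2}$, a trajectory is generated as follows.

1. Draw a uniform slot $s$ and an independent copy of $H$.
2. In slot $s$, follow the template until it first reaches $p_H$. Then fall by $\eta$ per date, stopping at zero. The fall ends while the template is still resting at $p_H$.
3. If $H<m$, draw $W\sim\mathcal N(\xi_{(s,H)}/\sigma,1)$ and set $Z=\frac12\mathbb I_{\{W>0\}}$. If $H=m$, set $Z=0$.
4. If $Z=1/2$, climb in steps of at most $\eta$ so as to reach $1/2$ for the first time at date $T-1$.

The payoff is zero at all other dates. Given that $(s,H)$ is the cell $x$, the mean of $Z$ is $1/4+\psi(\xi_x)$. Here $\psi(a)=(\Phi(a/\sigma)-1/2)/2$ and $\Phi$ is the normal distribution function. By Taylor's theorem,
$$\Big|\psi(a)-\frac{a}{2\sqrt{2\pi}\,\sigma}\Big|\le\frac{|a|^3}{\sigma^3}. \tag{2}$$

**Policies reduce to staircases.** Fix a monotone policy $c$. Let $\ell(s)$ be the least $\ell$ such that $c_t\le\bar y_t\le p_\ell$ at some date of slot $s$, and let $\ell(s)=m$ if there is none. Since $c$ is nonincreasing, so is $\ell(\cdot)$. Let $D(c)$ be the corresponding staircase. A trajectory with slot $s$ falls into one of three cases.

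- If $H>\ell(s)$, it is stopped before it exceeds $p_{\ell(s)}$.
- If $H=\ell(s)$, it never exceeds $p_{\ell(s)}$.
- If $H<\ell(s)$, then $Y_t\le\bar y_t\le p_H$ throughout its excursion. It is not stopped there, so it earns at most $Z$.

Using (1), we obtain
$$V(c)\le\frac12+\frac1{2m^2}\sum_{x\in D(c)}\psi(\xi_x). \tag{3}$$
Conversely, for any staircase the value on the right is attained by a monotone policy. Use the threshold $p_{\ell(s)}$ in slot $s$, then $1/2$, and zero at maturity.

**The learner cannot find the best staircase.** Give $\xi$ the standard normal prior. Reveal $(s,H,W)$ for every training trajectory, which can only help the learner. Let $\hat D$ be the staircase of its output, and let $\hat\xi$ be the posterior mean of $\xi$. Then
$$\mathbb E\,\xi(\hat D)=\mathbb E\,\hat\xi(\hat D)\le\mathbb E\max_D\hat\xi(D).$$

Let $n_x$ be the number of training trajectories in cell $x$. Given these counts, the $\hat\xi_x$ are independent centered normal variables with variances $n_x/(n_x+\sigma^2)\le1$. If all the variances are at most $\theta$, then the conditional expectation of $\max_D\hat\xi(D)$ is at most $\sqrt\theta\,\Psi_m$. To see this, add independent centered normal variables to raise each variance to $\theta$, and apply Jensen's inequality.

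The counts have mean $N/(2m^2)\ge\sqrt N/2$. By Chernoff's bound, they are all at most $N/m^2$ with probability at least $1-m^2e^{-\sqrt N/6}$, which exceeds $1/2$ for large $N$. On this event we may take $\theta=1/4$. Hence $\mathbb E\,\xi(\hat D)\le\frac34\Psi_m$.

By (2), (3) and $\mathbb E|\xi_x|^3\le2$, the regret averaged over the prior is at least
$$\frac{\Psi_m}{16\sqrt{2\pi}\,m^2\sigma}-\frac1{\sigma^3}.$$
Now $m\sigma=\sqrt{3N}$ and $\sigma^{-3}\le N^{-3/4}$. By Lemma 1, the last display is at least $\kappa(\log N)^{3/4}/\sqrt N$ for large $N$. Some value of $\xi$ has at least the average regret. ∎

### 6.4 Proof of Theorem 3

Take $M=2N$ slots of at most $C/\eta$ dates each, levels $\frac12\ge p_1>\dots>p_M>\frac14$, and independent fair bits $\omega_1,\dots,\omega_M$. The bits are the unknown parameter. A trajectory chooses a uniform slot $s$ and rises strictly to $p_s$ in steps of at most $\eta$. If $\omega_s=1$, it takes one more step, to $p_s+\eta/4$. It then drops to zero for good.

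Let $\zeta>0$ be smaller than $\eta/4$ and smaller than every gap $p_s-p_{s+1}$. The policy with threshold $p_s+\omega_s\zeta$ in slot $s$ is monotone. It earns $p_s+\omega_s\eta/4$, the maximum of the trajectory.

At least half of the slots are absent from the training set. In such a slot, the learner must decide whether to continue past $p_s$ without knowing $\omega_s$. Its expected payoff is at most $\max\{p_s,(p_s+\eta/4)/2\}=p_s$, against $p_s+\eta/8$ for the monotone policy. In the other slots it cannot exceed the maximum of the trajectory. The average regret is therefore at least $\eta/16$. ∎

The same example justifies the remark in Section 5. Set every $\omega_s=0$ and take $M\ge4N$. Use the threshold $p_s$ in the slots seen in training and $p_s+\zeta$ in the others. This policy maximizes the average sample payoff. Its value is at most $1/8$, whereas $V^*>1/4$.

## 7 Conclusions

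For bounded payoffs with small upward steps, monotonicity removes the number of dates from the cost of learning an exercise policy. With sufficiently many dates, the exact rate for proper learners is $\eta+(\log N)^{3/4}/\sqrt N$.

Several questions remain. We have not bounded the computation needed to find $\hat u$. We do not know whether a learner that returns general stopping rules can avoid the logarithm. Finally, our hard instances are not risk-neutral, and in Theorem 2 the unrestricted optimal policy need not be monotone. Faster rates may hold under such additional assumptions.

## Appendix

Here we prove Theorem 1. Write $Pf=\mathbb Ef(Y)$, and let $P_Nf$ be the sample average. For a schedule $u$, put
$$G_i(u)=P(A_i(u)),\qquad J(u)=PR_u=\frac1k\sum_iG_i(u),\qquad\Delta(u)=\max_vJ(v)-J(u).$$

### A.1 Properties of schedules

**Lemma 2.** *For every schedule $u$, $V^*-V(c^u)\le\Delta(u)+1/k+\eta(P)$.*

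*Proof.* Suppose that $Y_t\ge j/k$ and $u_{j+1}\le t\le u_j$. Then $c^u_t\le j/k$, so $c^u$ stops by date $t$. At all earlier dates its threshold is at least $j/k$, so it earns at least $j/k$. Thus $V(c^u)\ge J(u)$.

Now let $c$ be any monotone policy. Put $\tau=\tau(c)$, $c_{-1}=1$ and $v_i=\min\{t:c_t<i/k\}$. Let $z=\min(Y_\tau,c_{\tau-1})$ and $j=\lfloor kz\rfloor$. If $j\ge1$, the inequalities $c_{\tau-1}\ge j/k$ and $c_\tau\le z<(j+1)/k$ give $v_{j+1}\le\tau\le v_j$. Hence $R_v\ge j/k\ge z-1/k$, and this also holds when $j=0$.

If $\tau=0$, then $z=Y_\tau$. Otherwise $Y_{\tau-1}<c_{\tau-1}$, so $Y_\tau-z\le(Y_\tau-Y_{\tau-1})_+$. Therefore $V(c)\le J(v)+1/k+\eta(P)$. ∎

The set $A_i(v)$ depends only on $v_i,\dots,v_k$, and it grows with $v_i$. Withdrawing the higher offers earlier also enlarges it.

**Lemma 3.** *If $v_j\le u_j$ for all $j>i$ and $v_i=u_i$, then $A_i(u)\subseteq A_i(v)$.*

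*Proof.* Suppose that $y_t\ge j/k$, with $j\ge i$ and $u_{j+1}\le t\le u_j$. Then $v_{j+1}\le t\le v_i$. So $v_{j'+1}\le t\le v_{j'}$ for some $j'$ with $i\le j'\le j$, and $y_t\ge j'/k$. ∎

For $\iota\in\{0,\dots,N\}^k$, define a schedule $u^\iota$ recursively for $i=k,\dots,1$. Let $u^\iota_i$ be the first date $t\ge u^\iota_{i+1}$ at which training trajectory number $\iota_i$ is at least $i/k$. If $\iota_i=0$ or there is no such date, put $u^\iota_i=u^\iota_{i+1}$. For fixed $\iota$, this schedule depends on at most $k$ trajectories.

**Lemma 4.** *$\hat u=u^\iota$ for some $\iota$.*

*Proof.* For $i=k,\dots,1$, let $v_i$ be the first date $\ge v_{i+1}$ for which $A_i(v)$ contains every training trajectory in $A_i(\hat u)$. By induction and Lemma 3, the date $\hat u_i$ qualifies, so $v_i\le\hat u_i$. Also $P_NR_v\ge P_NR_{\hat u}$. The rule for breaking ties forces $v=\hat u$.

If $v_i=v_{i+1}$, take $\iota_i=0$. Otherwise some training trajectory enters $A_i(v)$ only when the last date is increased from $v_i-1$ to $v_i$. Its first date $\ge v_{i+1}$ with payoff at least $i/k$ is $v_i$. Take $\iota_i$ to be its index. ∎

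### A.2 Recovering a schedule from its curve

**Lemma 5.** *Let $q\in\mathbb R^k$ and $k^{-2}\le\varepsilon\le1$. There is a set $\mathcal V(q,\varepsilon)$ of at most $\exp(C\varepsilon^{-3/4})$ schedules, depending only on $P$, $q$ and $\varepsilon$, with the following property. Suppose that $u$ satisfies*
$$q_i\le G_i(u)\ \text{ for all }i,\qquad\frac1k\sum_i(G_i(u)-q_i)\le\varepsilon. \tag{4}$$
*Then some $v\in\mathcal V(q,\varepsilon)$ has $P(R_v-R_u)^2\le4\Delta(u)+19\varepsilon$.*

*Proof.* Any vector of quotas $q'\in\mathbb R^k$ defines a schedule $v$. For $i=k,\dots,1$, let $v_i$ be the first date $\ge v_{i+1}$ for which $G_i(v)\ge q_i'$, or $T-1$ if there is none.

Put $h=\lceil k\sqrt\varepsilon\rceil\le2k\sqrt\varepsilon$, and call the multiples of $h$ in $\{1,\dots,k\}$ *checkpoints*. Let $\mathcal V(q,\varepsilon)$ consist of the schedules whose quotas lie in $\varepsilon\mathbb Z\cap[0,1]$ at checkpoints and equal $q_i$ elsewhere. There are at most $k/h\le\varepsilon^{-1/2}$ checkpoints, so
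$$\log|\mathcal V(q,\varepsilon)|\le\varepsilon^{-1/2}\log(1+1/\varepsilon)\le C\varepsilon^{-3/4}.$$

*Choice of $v$.* Given $u$, suppose that $v_j\le u_j$ has been chosen for all $j>i$. Let $B_i$ be the set that $A_i(v)$ would equal if we chose $v_i=u_i$. By Lemma 3, $B_i\supseteq A_i(u)$. At a checkpoint, choose $q'_i=\varepsilon\lfloor P(B_i)/\varepsilon\rfloor$. Elsewhere, $q_i'=q_i\le P(B_i)$. In both cases the date $u_i$ meets the quota, so
$$v_i\le u_i,\qquad G_i(v)\ge q_i',\qquad A_i(v)\subseteq B_i .$$
It follows that
$$P(A_i(u)\setminus A_i(v))\le\varepsilon\quad\text{at every checkpoint }i. \tag{5}$$
Together with (4), this gives
$$\frac1k\sum_i(G_i(u)-G_i(v))_+\le2\varepsilon. \tag{6}$$

*Trajectories on which $u$ earns more.* Let $n$ be the number of checkpoints $i$ with $kR_v<i\le kR_u$. Then $(R_u-R_v)_+\le h(n+1)/k$ and $hn/k\le1$. By (5), $\mathbb En\le\varepsilon k/h$. Hence
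$$P(R_u-R_v)_+^2\le2(h/k)^2+2\,\mathbb E[hn/k]\le10\varepsilon .$$

*Trajectories on which $v$ earns more.* Fix $i$. Splice the two schedules by setting $w_j=v_j$ for $j\ge i$ and $w_j=u_j$ for $j<i$. This is a schedule because $v\le u$.

For $j\ge i$ we have $A_j(w)=A_j(v)$. For $j<i$, the set $A_j(w)$ contains $A_i(w)=A_i(v)$, and it contains $A_j(u)$ by Lemma 3. By (6),
$$J(u)+\Delta(u)\ \ge\ J(w)\ \ge\ J(u)-2\varepsilon+\frac1k\sum_{j<i}P(A_i(v)\setminus A_j(u)).$$

Put $z=k(R_v-R_u)_+$. A trajectory belongs to $A_i(v)\setminus A_j(u)$ exactly when $kR_u<j$ and $i\le kR_v$. This happens for $z(z-1)/2$ pairs $j<i$. Summing the last display over $i$ gives
$$\mathbb E[z(z-1)]\le2k^2(\Delta(u)+2\varepsilon).$$
Since $z^2\le2z(z-1)+1$ and $k^{-2}\le\varepsilon$, we obtain $P(R_v-R_u)_+^2\le4\Delta(u)+9\varepsilon$. Adding the two bounds proves the lemma. ∎

### A.3 Coding monotone curves

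The next lemma uses the fact that a monotone curve cannot bend strongly at every scale. This is the source of the exponent $3/4$.

**Lemma 6.** *For $j=0,\dots,L$ there is a countable set $\mathcal C_j$ of codewords. Each $a\in\mathcal C_j$ has a length $\lambda(a)$, a vector $q(a)\in\mathbb R^k$ and an accuracy $\varepsilon(a)\in[2^{-j}/\sqrt L,\,1]$, and $\sum_{a\in\mathcal C_j}e^{-\lambda(a)}\le1$.*

*For every schedule $u$ there are codewords $a_j\in\mathcal C_j$ and numbers $\mu_j$ such that $q(a_j)$ and $\varepsilon(a_j)$ satisfy (4), and*
$$\varepsilon(a_j)\le2^{-j}\mu_j,\qquad\lambda(a_j)\le\sqrt L\,2^j\mu_j,$$
$$\mu_j\le C,\qquad\mu_{j-1}\le2\mu_j,\qquad\sum_{j=0}^L\mu_j\le C\sqrt L .$$

*Proof.* **Rotation.** For $(x,y)\in[0,1]^2$, put $z=(x-y+1)/2$ and $w=(x+y)/2$, so that $dx\,dy=2\,dz\,dw$. Let $(z_i,w_i)$ correspond to the point $(i/k,G_i(u))$, and define
$$F(z)=\max_i\,(w_i-|z-z_i|),\qquad0\le z\le1 .$$
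This function is 1-Lipschitz, and $|F|\le1$. Within the square, $\{w\le F(z)\}$ is the union of the rectangles $[0,i/k]\times[0,G_i(u)]$. Since $G_i(u)$ is nonincreasing in $i$, its area in the column $(i-1)/k<x\le i/k$ is $G_i(u)/k$.

For any measurable function $\tilde F$, let $q_i(\tilde F)$ be $k$ times the area of $\{w\le\tilde F(z)\}$ in that column of the square. If $\tilde F\le F$, then $q(\tilde F)$ satisfies (4) with accuracy $\min\{1,\,2\int(F-\tilde F)\}$.

**Interpolation errors.** Let $F_j$ be the linear interpolant of $F$ at the multiples of $2^{-j}$. For a dyadic interval $I$ of length $2^{-j}$, put $r_I=\sup_I|F-F_j|$. Let $\rho_j=\sum_{|I|=2^{-j}}r_I$, which is at most 1.

On a dyadic interval $I'$ of length $2^{-i}$, the difference $F_{i+1}-F_i$ is a tent of some height $d_{I'}$. The derivatives of these differences are orthogonal components of $F'$ in its Haar expansion. Hence the numbers $e_i=(2^i\sum_{I'}d_{I'}^2)^{1/2}$ satisfy $\sum_ie_i^2\le1$. We also have
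$$r_I\le\sum_{i\ge j}\ \max_{I'\subseteq I,\ |I'|=2^{-i}}|d_{I'}| .$$
By the Cauchy–Schwarz inequality, $\rho_j\le\sum_{i\ge j}2^{(j-i)/2}e_i$. Young's convolution inequality gives $\sum_j\rho_j^2\le C$, and so
$$\sum_{j=0}^L\rho_j\le C\sqrt L. \tag{7}$$

**The code.** Put $\delta_j=2^{-j}/\sqrt L$. Obtain $\bar F_j$ from $F_j$ by rounding its values at the nodes down to multiples of $\delta_j$. On each interval $I$ of length $2^{-j}$, let
$$n_I=\lceil r_I/\delta_j\rceil,\qquad\tilde F_j=\bar F_j-\delta_jn_I .$$
Then $0\le F-\tilde F_j\le2\delta_j(n_I+1)$ on $I$. The codeword $a_j$ lists:

- the two node values of $\bar F_0/\delta_0$;
- for $1\le i\le j$, the $2^i+1$ node values of $(\bar F_i-\bar F_{i-1})/\delta_i$;
- the $2^j$ numbers $n_I$.

All entries are integers, because $\delta_{i-1}=2\delta_i$. Let $\mathcal C_j$ consist of all integer lists of this format with $n_I\ge0$. Each such list $a$ determines a function $\tilde F_j$. Set
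$$q(a)=q(\tilde F_j),\qquad\varepsilon(a)=\min\Big\{1,\ 4\cdot2^{-j}\delta_j\sum_I(n_I+1)\Big\}.$$
Then $\varepsilon(a)\ge\delta_j$, and (4) holds for $a_j$. Let $\lambda(a)$ be the sum of $1+|n|$ over the entries $n$ of $a$. Since $\sum_{n\in\mathbb Z}e^{-1-|n|}<1$, we have $\sum_ae^{-\lambda(a)}\le1$.

**Size of the codewords.** The definition of $n_I$ gives
$$\sum_I(n_I+1)\le2^j(2+\sqrt L\,\rho_j),\qquad\varepsilon(a_j)\le4\cdot2^{-j}(\rho_j+2/\sqrt L).$$
At each node of generation $i$, we have $|\bar F_i-\bar F_{i-1}|\le2\delta_i+|F_i-F_{i-1}|$. The last term sums to at most $\rho_{i-1}$ over these nodes. Therefore
$$\lambda(a_j)\le C\Big(\sqrt L+2^j+\sqrt L\sum_{i\le j}2^i\rho_i\Big).$$
By (7) and $\rho_i\le1$, all the claims hold with
$$\mu_j=C\Big(2^{-j}+L^{-1/2}+\sum_{i\le j}2^{i-j}\rho_i\Big).\qquad∎$$

### A.4 Proof of Theorem 1

By increasing $C$, we may assume that $N$ is large. Then $L\asymp\log N$, $k\asymp\sqrt{N/L}$ and $k\le N/2$. We use Bernstein's inequality in the following form. If $|f|\le1$, then with probability at least $1-2e^{-x}$,
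$$|(P_N-P)f|\le\sqrt{2x\,Pf^2/N}+2x/N. \tag{8}$$

For each schedule $u$, fix $a_j$ and $\mu_j$ as in Lemma 6. Since $\varepsilon(a_j)\ge1/(k\sqrt L)\ge k^{-2}$, Lemma 5 provides $v^j(u)\in\mathcal V(q(a_j),\varepsilon(a_j))$ with
$$P(R_{v^j(u)}-R_u)^2\le C(\Delta(u)+2^{-j}\mu_j). \tag{9}$$
These choices are deterministic functions of $u$ and $P$. Write $R_u=f_0+\dots+f_{L+1}$, where
$$f_0=R_{v^0(u)},\qquad f_j=R_{v^j(u)}-R_{v^{j-1}(u)}\ \ (1\le j\le L),\qquad f_{L+1}=R_u-R_{v^L(u)} .$$

**The terms $f_0,\dots,f_L$.** Give each pair $(a,v)$, with $a\in\mathcal C_j$ and $v\in\mathcal V(q(a),\varepsilon(a))$, the weight $\lambda(a)+\log|\mathcal V(q(a),\varepsilon(a))|$. For each $j$, the sum of $e^{-\text{weight}}$ over these pairs is at most one. Moreover,
$$\log|\mathcal V(q(a),\varepsilon(a))|\le C(2^j\sqrt L)^{3/4}\le C(2^j+L^{3/2}).$$

Apply (8) to every difference $R_v-R_{v'}$ arising from pairs at levels $j$ and $j-1$. Take $x$ to be the sum of their weights plus $\log(8N(L+1))$. Do the same for $R_v$ at level zero. With probability at least $1-1/(4N)$, all these inequalities hold. On this event, for every $u$, the term $f_j$ satisfies (8) with some
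$$x_j\le C(\sqrt L\,2^j\mu_j+L^{3/2}).$$

We have $Pf_0^2\le1$ and $x_0\le CL^{3/2}$. For $j\ge1$, (9) and $\mu_{j-1}\le2\mu_j$ give $Pf_j^2\le C(\Delta(u)+2^{-j}\mu_j)$. By Lemma 6 and $k=2^L$,
$$\sum_j\sqrt{x_j2^{-j}\mu_j}\le C\sum_j\big(L^{1/4}\mu_j+L^{3/4}2^{-j/2}\big)\le CL^{3/4},$$
$$\sum_j\sqrt{x_j}\le C\sqrt{kL},\qquad\sum_jx_j\le CkL .$$
Consequently, for all $u$,
$$\sum_{j=0}^L|(P_N-P)f_j|\le C\left(\frac{L^{3/4}}{\sqrt N}+\sqrt{\frac{\Delta(u)\,kL}N}+\frac{kL}N\right). \tag{10}$$

**The last term.** Fix $\iota$, put $u=u^\iota$, and condition on the trajectories named by $\iota$. The function $f_{L+1}$ is then fixed, and $Pf_{L+1}^2\le C(\Delta(u)+1/k)$ by (9). Apply (8) to the remaining trajectories with
$$x=k\log(N+1)+\log(8N)\le CkL .$$
The named trajectories contribute at most $2k/N$ to $|(P_N-P)f_{L+1}|$. Take a union bound over the $(N+1)^k$ choices of $\iota$. With probability at least $1-1/(4N)$, the quantity $|(P_N-P)f_{L+1}|$ is bounded by the right side of (10) for every $u^\iota$. By Lemma 4, this includes $\hat u$.

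**Conclusion.** Let $u^*$ maximize $J$. By (8), $|(P_N-P)R_{u^*}|\le C\sqrt{L/N}$ with probability at least $1-1/(4N)$. Since $P_NR_{\hat u}\ge P_NR_{u^*}$, on the intersection of the three events we have
$$\Delta(\hat u)\le(P_N-P)(R_{\hat u}-R_{u^*})\le C\left(\frac{L^{3/4}}{\sqrt N}+\sqrt{\frac{\Delta(\hat u)\,kL}N}+\frac{kL}N\right).$$
Solving this inequality gives $\Delta(\hat u)\le C(L^{3/4}/\sqrt N+kL/N)$. Both $kL/N$ and $1/k$ are at most $C\sqrt{L/N}$. Lemma 2 completes the proof. ∎
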